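\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\ip{\langle}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\IP}{\mathsf{IP}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\CH}{C_{\mathrm{Had}}}
\newcommand{\CO}{C_{\mathrm{rot}}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Limits of Single-Stage Hadamard Quantization at High Rate}
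\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Mirrokni, and Woodruff showed that one randomized Hadamard transform,
followed by $b$-bit quantization of each coordinate separately, estimates inner
products of unit vectors in $\R^d$ with mean-squared error at most
$(C+o(1))/(d\,4^b)$, where $C=3\pi\sqrt3/2\approx8.162$. We characterize the
best constant of such a scheme, as $b,d\to\infty$, by a variational formula,
and we show that its value satisfies
\[
    4.619<\CH<4.665 .
\]
The lower bound allows biased quantizers, a different quantizer in every
coordinate, and arbitrarily correlated dithers. The upper bound is exactly
unbiased and uniform in the dimension. If any random rotation is permitted,
the best constant drops to an explicit number $\CO\approx4.50$, which two
Hadamard transforms attain. Thus one Hadamard transform is strictly worse than
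a Haar rotation for coordinatewise inner-product quantization, although the
two have the same high-rate reconstruction error.

We also show that $3\pi\sqrt3/2$ is optimal among coordinatewise schemes with
asymptotically optimal reconstruction error. Passing one scalar between two
groups of coordinates inside the encoder lowers it to $\pi\sqrt3/2$, with no
bias and no extra bits. No encoder for a coordinatewise decoder has a smaller
constant.
\end{abstract}

\section{Introduction}

Many compression methods for embeddings and gradients rotate a unit vector
$x\in\R^d$ at random and then round each coordinate to one of $B=2^b$ values.
The reconstruction $\widehat x$ is judged by its squared distance from $x$, or
by the squared error of $\ip{y,\widehat x}$ for a query $y$ that the encoder
does not know. For speed, the rotation is often $HD$, the product of a
normalized Hadamard matrix and a diagonal matrix of random signs.

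For the first criterion, this choice costs nothing at high rate. Feng, Indyk,
Kapralov, Krachun, and Prokhorov~\cite{FIKKP} gave an unbiased scheme based on
$HD$ with $\E\norm{\widehat x-x}_2^2\le(\pi\sqrt3/2+o(1))B^{-2}$, matching the
best scalar quantizer for a Gaussian source. For the second criterion, Lin,
Mirrokni, and Woodruff~\cite{LMW} made the dithers of that scheme pairwise
independent. This keeps the reconstruction error and gives, for unit $y$,
\begin{equation}\label{eq:lmw}
    \E\ip{y,\widehat x-x}^2
    \le\Bigl(\frac{3\pi\sqrt3}{2}+o(1)\Bigr)\frac1{dB^2}.
\end{equation}
The constant is three times what an isotropic error would give. The loss could
come from the analysis, the codebook, the dithers, the Hadamard matrix, or the
separate treatment of the coordinates. We quantify the contribution of each.

\subsection{Related work}

\paragraph{High-rate scalar quantization.}
The cube-root rule for the density of codewords and the constant $\pi\sqrt3/2$
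go back to Panter and Dite~\cite{PD}. See~\cite{GN} for this theory, including
the limiting point densities that we use in Section~\ref{sec:lower}. Ang, Kim,
and Pilanci~\cite{AKP} optimized scalar quantizers for matrix products. For
Gaussian factors with a known correlation they obtained the densities that we
call $f_\theta$ in Section~\ref{sec:rotation}. Our problem is minimax over
inputs and queries, and its lower bound must exclude cancellation between the
errors of different coordinates.

\paragraph{Fast structured rotations.}
Ben-Basat et al.~\cite{BKMPV} and Zilca and Mendelson~\cite{ZM} proved that two
randomized Hadamard transforms give nearly Gaussian coordinates. It is well
known that one transform does not, as two-sparse inputs show~\cite{BKMPV}.
This alone does not give a lower bound, since the quantizer may be redesigned,
and for high-rate reconstruction error there is no loss~\cite{FIKKP}. We show
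that for inner products a loss remains for every choice of scalar quantizers.

\paragraph{Encoders that see the whole vector.}
For unrestricted codes at a fixed rate, the optimal error is asymptotic to
$1/(d(4^b-1))$~\cite{OP,BBK}. DRIVE, EDEN, and RaBitQ~\cite{DRIVE,EDEN,RaBitQ}
remove the error along $x$ by storing an input-dependent scale, which gives
unbiased estimates under a Haar rotation; see~\cite{ALO} for the resulting
variances. Guo et al.~\cite{ScaNN} penalize the same error component when
training codebooks. Our last construction combines this idea with classical
error feedback. It needs no stored scale and is exactly unbiased after one
Hadamard transform.

\paragraph{Relation to Lin et al.}
We take from~\cite{LMW} the affine dithers, the reduction of the variance to
weighted Rademacher moments, and the formula for $\E[Y^2e^{\lambda X}]$ with
its Gaussian averaging. Our scalar encoder is that of~\cite{FIKKP} with a
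general compander. To our knowledge, \eqref{eq:lmw} was the best bound for
coordinatewise quantization after one Hadamard transform, and the best lower
bound on its constant was the value $\pi\sqrt3/2\approx2.721$ implied by
reconstruction error.

\subsection{Our results}

A \emph{coordinatewise scheme} with $B$ levels is a random tuple
$(R,Q_1,\dots,Q_d)$, drawn independently of the input. Here $R$ is an orthogonal
matrix and each measurable map $Q_i:\R\to\R$ takes at most $B$ values. On
input $x\in\Sph^{d-1}$ it returns
\begin{equation}\label{eq:scheme}
    \widehat x=R^\top q/\sqrt d,
    \qquad\text{where } q_i=Q_i(z_i)\text{ and }z=\sqrt d\,Rx .
\end{equation}
The joint law of the tuple is arbitrary, and unbiasedness is not required. We
call the scheme a \emph{Hadamard scheme} if all entries of $R$ are
$\pm d^{-1/2}$, as for $R=HD$. The normalized errors are
\[
    \MSE=B^2\sup_{x\in\Sph^{d-1}}\E\norm{\widehat x-x}_2^2,
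    \qquad
    \IP=dB^2\sup_{x,y\in\Sph^{d-1}}\E\ip{y,\widehat x-x}^2 .
\]
Summing over an orthonormal basis of queries gives $\MSE\le\IP$. The notation
$B,d\to\infty$ imposes no relation between the two parameters. Constructions
involving $H$ are for dimensions in which a Hadamard matrix exists.

A \emph{Rademacher pair} is $(X,Y)=(\ip{a,\eta},\ip{c,\eta})$, where $a,c$ are
unit vectors of any common finite dimension and $\eta$ is a uniform sign
vector. Define
\begin{equation}\label{eq:CH}
    \psi_f=\frac1{12f^2},
    \qquad
    \Lambda(\psi)=\sup_{(X,Y)}\E[Y^2\psi(X)],
    \qquad
    \CH=\inf_f\Lambda(\psi_f).
\end{equation}
The supremum is over Rademacher pairs, and the infimum is over positive
continuous probability densities on $\R$.

\begin{theorem}[Main theorem]\label{thm:main}
The constant $\CH$ has the following properties.
\begin{enumerate}
\item Every sequence of Hadamard schemes with $B,d\to\infty$ satisfies
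$\liminf\IP\ge\CH$.
\item There are exactly unbiased coordinatewise schemes with $R=HD$ and
$\IP\le\CH+o_B(1)$, where $o_B(1)\to0$ as $B\to\infty$, uniformly in $d$.
\item $4.619<\CH<4.665$.
\end{enumerate}
\end{theorem}

The upper bound $4.665$ is achieved by an explicit compander. We do not obtain
a closed form for $\CH$; the two numerical bounds differ by less than $1\%$.
They suffice to separate one Hadamard transform from general rotations. Let
$\varphi$ be the standard Gaussian density, and put
\[
    p_\theta(t)=(1-\theta+\theta t^2)\varphi(t),
    \qquad
    \CO=\max_{0\le\theta\le1}\frac1{12}\Bigl(\int_\R p_\theta^{1/3}\Bigr)^3 .
\]

\begin{theorem}[Arbitrary rotations]\label{thm:rotation}
Every sequence of coordinatewise schemes with $B,d\to\infty$ satisfies
$\liminf\IP\ge\CO$. Exactly unbiased coordinatewise schemes attain
$\IP\to\CO$ in this limit, both with Haar-distributed $R$ and with
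$R=HD_2HD_1$ for independent sign matrices $D_1,D_2$. Moreover,
$4.49<\CO<4.51$, so $\CO<\CH$.
\end{theorem}

These improvements over \eqref{eq:lmw} necessarily give up some reconstruction
accuracy. The conflict disappears if the encoder need not be coordinatewise.
A \emph{coordinatewise decoder} outputs $R^\top q/\sqrt d$ with each $q_i$ in
a set of at most $B$ reals, where the orthogonal matrix $R$ and these sets are
drawn independently of $x$. Its encoder may select $q$ using all of $x$.

\begin{theorem}[The factor of three]\label{thm:three}
The following hold as $B,d\to\infty$.
\begin{enumerate}
\item Every sequence of coordinatewise schemes with $\MSE\to\pi\sqrt3/2$
satisfies $\liminf\IP\ge3\pi\sqrt3/2$. In particular, the constant in
\eqref{eq:lmw} is exact for the scheme of~\cite{LMW}.
\item There are a coordinatewise decoder with $R=HD$ and an encoder for it
such that $\E\widehat x=x$ and, uniformly over $x,y\in\Sph^{d-1}$,
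\[
    \E\ip{y,\widehat x-x}^2
    \le\Bigl(\frac{\pi\sqrt3}{2}\bigl(1-\ip{x,y}^2\bigr)+o(1)\Bigr)\frac1{dB^2}.
\]
The encoder uses one transform, $d$ scalar quantizations, and $O(d)$ further
operations.
\item With a coordinatewise decoder, every choice of encoders has
$\liminf\IP\ge\liminf\MSE\ge\pi\sqrt3/2$.
\end{enumerate}
\end{theorem}

Part~3 is the classical high-rate bound, which we include to show that part~2
is sharp. All our constructions send exactly $db$ bits. As in~\cite{LMW},
shared randomness is free.

\subsection{Technical overview}

With $w=\sqrt d\,Ry$, the error of a coordinatewise scheme is
\begin{equation}\label{eq:error}
    \ip{y,\widehat x-x}=\frac1d\sum_{i=1}^d w_i\bigl(Q_i(z_i)-z_i\bigr).
\end{equation}
Pairwise-independent dithers make the summands orthogonal. If the codewords
have density $f$, the normalized variance is then about $\E[Y^2\psi_f(X)]$.
Two kinds of input pull $f$ in opposite directions. For a flat input and
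$y=x$, errors at $t$ have weight $t^2\varphi(t)$, so codewords near zero are
wasted. For a two-sparse input, a two-sparse query can put all of the weight
on $\pm t$, for any $\abs t\le\sqrt2$. The second constraint is absent after a
Haar rotation, and it causes the separation.

For a lower bound we cannot assume orthogonality. On a sparse input many $z_i$
coincide, and correlated dithers can make their errors cancel. We therefore add
a small uniformly random component to the input and expand \eqref{eq:error} in
spherical harmonics. In degrees three and higher the summands are nearly
orthogonal, whatever the quantizers are. In lower degrees they may cancel, but
subtracting a small quadratic polynomial cannot remove the oscillation of a
step function. This yields \eqref{eq:CH}.

A nearly optimal $\psi_f$ decreases as $t$ moves away from zero. Upper bounds
on individual moments, as in~\cite{LMW}, do not control its negative quadratic
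term. We instead bound higher moments in terms of $\E[X^2Y^2]$, with constants
that are sharp in the Gaussian limit.

\section{Preliminaries}\label{sec:prelim}

Throughout, $Z$ is a standard Gaussian variable independent of everything else,
and $g$ is the density of $\sqrt3Z$. We allow $\psi_f=\infty$ where $f=0$ and
set $0\cdot\infty=0$. If $f,p\ge0$ and $\int f\le1$, H\"older's inequality
gives
\begin{equation}\label{eq:holder}
    \int p\,\psi_f\ge\frac1{12}\Bigl(\int p^{1/3}\Bigr)^3 .
\end{equation}
When the right side is finite and positive, equality holds exactly when
$f=p^{1/3}/\int p^{1/3}$ almost everywhere. For $p=\varphi$ this density is
$g$, and
\begin{equation}\label{eq:gaussian}
    \psi_g(t)=\frac\pi2e^{t^2/3},\qquad
    \E\psi_g(Z)=\frac{\pi\sqrt3}2,\qquad
    \E[Z^2\psi_g(Z)]=\frac{3\pi\sqrt3}2 .
\end{equation}

\subsection{Unbiased quantization with a general compander}

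Call a probability density $f$ \emph{regular} if it is positive and $C^2$, and
$\ell=1/f$ satisfies $\abs{\ell'(t)}=O(e^{0.18t^2})$. For example, $g$ is
regular. Let $F$ be the distribution function of $f$, let $\delta=1/(B-1)$,
and let $U$ be uniform on $[0,1)$. Writing $\{\cdot\}$ for the fractional part,
define
\begin{gather*}
    J_U(t)=\lfloor(B-1)F(t)-U\rfloor+1,
    \qquad
    S_U(t)=\tfrac12-\{(B-1)F(t)-U\},\\
    \Q_U(t)=t+\delta\,\ell(t)S_U(t)-\delta\int_0^t\ell'(u)S_U(u)\dd u .
\end{gather*}
We use the envelope $W(t)=e^{4t^2/9}$ for error terms.

\begin{lemma}[Scalar quantizer]\label{lem:scalar}
Let $f$ be regular. Given $U$, the value $\Q_U(t)$ depends only on
$J_U(t)\in\{0,\dots,B-1\}$. For every $t$ we have $\E\Q_U(t)=t$ and
$B\abs{\Q_U(t)-t}\le C_fe^{t^2/5}$. Uniformly in $t$,
\begin{equation}\label{eq:vB}
    v_B(t):=B^2\,\E(\Q_U(t)-t)^2\le\psi_f(t)+o_B(1)\,W(t).
\end{equation}
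\end{lemma}

\begin{proof}
Each level set of $J_U$ is an interval. On it $S_U$ is continuous and
$S_U'=-f/\delta$, so $\Q_U'=1+\delta\ell S_U'=0$. For fixed $u$, the variable
$S_U(u)$ is uniform on an interval of length one centered at zero, which gives
unbiasedness. The pointwise bound follows from $\abs{S_U}\le1/2$ and
regularity.

The function $fS_U$ has an antiderivative bounded by $\delta/8$. Integration
by parts therefore shows that
$\int_0^t\ell'S_U=\int_0^t(\ell\ell')(fS_U)=O(\delta)$, uniformly in $U$ and in
$t$ on compact sets. Hence $v_B\to\ell^2/12=\psi_f$ locally uniformly. Since
$v_B(t)/W(t)\le C_f^2e^{-2t^2/45}$, this proves \eqref{eq:vB}.
\end{proof}

\subsection{The variance identity}

For independent uniform $V_0,V_1\in[0,1)$, the \emph{affine dithers}
$U_i=\{V_0+iV_1\}$ are uniform and pairwise
independent~\cite[Lemma~3.1]{LMW}. Take $Q_i=\Q_{U_i}$, with $R$ independent of
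the dithers. Given $R$, the summands of \eqref{eq:error} are centered and
orthogonal. Thus the scheme is unbiased and
\begin{equation}\label{eq:variance}
    dB^2\,\E\ip{y,\widehat x-x}^2=\frac1d\sum_{i=1}^d\E[w_i^2v_B(z_i)] .
\end{equation}
If $R=HD$, then every $(z_i,w_i)$ is a Rademacher pair with coefficient vectors
$x$ and $y$.

\section{Arbitrary schemes and their limiting point density}\label{sec:lower}

Consider a sequence of coordinatewise schemes with $B,d\to\infty$. Associate
with each scheme the measure
\[
    \nu_{B,d}(I)=\frac1{dB}\sum_{i=1}^d\E\,\#\bigl(Q_i(\R)\cap I\bigr),
\]
which has total mass at most one. Every subsequence has a further subsequence
on which these measures converge vaguely.

\begin{proposition}[Reduction to a point density]\label{prop:reduction}
Suppose that $\nu_{B,d}\to\nu$ vaguely. Let $f$ be the density of the
absolutely continuous part of $\nu$, so that $\int f\le1$.
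\begin{enumerate}
\item[(a)] $\E\psi_f(Z)\le\liminf\MSE$.
\item[(b)] If $\IP\to L<\infty$, then $\E[Z^2\psi_f(Z)]\le L$.
\item[(c)] If $\IP\to L<\infty$ and the schemes are Hadamard schemes, then
\[
    \E\bigl[Y^2\psi_f\bigl(\sqrt{1-s^2}\,X+sZ\bigr)\bigr]\le L
\]
for every Rademacher pair $(X,Y)$ and every $s\in(0,1)$.
\end{enumerate}
\end{proposition}

\subsection{Near-orthogonality on the sphere}

The next lemma replaces independence of the dithers. Controlling the dependence
between coordinates of a sphere by Gegenbauer polynomials is familiar from the
Kac model~\cite{CCL}.

\begin{lemma}[Near-orthogonality]\label{lem:sphere}
Fix $k\ge0$ and let $d=n+k$. Let $u_1,\dots,u_d\in\Sph^{n-1}$ satisfy
$\abs{\ip{u_i,u_j}}\le k/n$ for $i\ne j$. Put $T_i=\sqrt n\ip{u_i,\xi}$, where
$\xi$ is uniform on $\Sph^{n-1}$. For all bounded measurable $h_1,\dots,h_d$,
\[
    \E\Bigl(\sum_ih_i(T_i)\Bigr)^2
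    \ge\bigl(1-O_k(n^{-1/2})\bigr)\sum_i\min_{\deg P\le2}
    \E\bigl(h_i(T_i)-P(T_i)\bigr)^2 .
\]
\end{lemma}

\begin{proof}
Let $\pi_0,\pi_1,\dots$ be the orthonormal polynomials of the common law of
the $T_i$. Then $\pi_m(T_i)$ is a spherical harmonic of degree $m$ in $\xi$, so
different degrees are orthogonal, even for different $i$. The Funk--Hecke
formula and Laplace's integral representation~\cite[Chapter~2]{AH} give, for
$n\ge3$,
\[
    \E[\pi_m(T_i)\pi_m(T_j)]
    =\E\bigl(\rho+\mathrm i\sqrt{1-\rho^2}\,\zeta\bigr)^m,
    \qquad\rho=\ip{u_i,u_j},
\]
where $\zeta$ is one coordinate of a uniform point of $\Sph^{n-2}$. The base of
this power has squared modulus at most $\min\{1,\rho^2+\zeta^2\}$. For $m\ge3$
and $i\ne j$, the correlation is therefore at most
$\E(\rho^2+\zeta^2)^{3/2}=O_k(n^{-3/2})$ in absolute value. By Gershgorin's
theorem, the Gram matrix of $(\pi_m(T_i))_{i\le d}$ has least eigenvalue at
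least $1-O_k(n^{-1/2})$, uniformly in $m\ge3$. Expand each $h_i$ in the basis
$(\pi_m)$ and discard the nonnegative contributions of degrees $0,1,2$.
\end{proof}

\subsection{Proof of the reduction}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
We use one elementary fact. If a finite nonempty set $\mathcal C$ has at most
$N$ points in an interval $I$, then
\begin{equation}\label{eq:cells}
    \int_I\dist(t,\mathcal C)^2\dd t\ge\frac{\abs I^3}{12(N+1)^2}.
\end{equation}
To see this, add the endpoints of $I$ to $\mathcal C$. There are then at most
$N+1$ gaps in $I$, a gap of length $r$ contributes $r^3/12$, and convexity
gives \eqref{eq:cells}. We prove (b) and (c) together.

\emph{Step 1: random inputs.}
For (b), put $k=0$, $n=d$, $s=1$, and $x=y=\xi$. For (c), let $a,c\in\R^k$ be
the coefficient vectors of $(X,Y)$, put $n=d-k$, and take
\[
    x=\bigl(\sqrt{1-s^2}\,(a_j\sigma_j)_{j\le k},\ s\xi\bigr),
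    \qquad
    y=\bigl((c_j\sigma_j)_{j\le k},\ 0\bigr).
\]
Here $\sigma\in\{\pm1\}^k$ and $\xi\in\Sph^{n-1}$ are uniform, independent of
each other and of the scheme. In both cases row $i$ of $\sqrt d\,R$ has the form
$(r_i,\sqrt n\,u_i)$ with $r_i\in\{\pm1\}^k$ and $u_i\in\Sph^{n-1}$.
Orthogonality of the rows gives $\abs{\ip{u_i,u_j}}\le k/n$ for $i\ne j$.

Call $\eta=(r_{ij}\sigma_j)_{j\le k}$ the pattern of row $i$. Then
$z_i=m_\eta+sT_i$ and $w_i=w_\eta(z_i)$. In case (b), $m_\eta=0$ and
$w_\eta(t)=t$. In case (c), $m_\eta=\sqrt{1-s^2}\ip{a,\eta}$ and $w_\eta$ is the
constant $\ip{c,\eta}$. The density $\gamma_{\eta,n}$ of $m_\eta+sT_i$ converges
locally uniformly to the $\mathcal N(m_\eta,s^2)$ density $\gamma_\eta$.

Choose a row uniformly at random, and denote its quantizer by $Q$ and its
pattern by $\eta$. Because $\sigma$ is uniform, $\eta$ is uniform and
independent of $Q$. Let $P$ be the best approximation of degree at most two to
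$h(t)=w_\eta(t)(Q(t)-t)$ in $L^2(\gamma_{\eta,n})$. Apply
Lemma~\ref{lem:sphere} to \eqref{eq:error}, conditionally on the scheme and on
$\sigma$; the functions involved are bounded on the support of $T_i$. This gives
the first inequality below, and $\MSE\le\IP$ gives the second:
\begin{equation}\label{eq:two-bounds}
    B^2\,\E\int(h-P)^2\gamma_{\eta,n}\le L+o(1),
    \qquad
    B^2\,\E\int(Q(t)-t)^2\gamma_{\eta,n}(t)\dd t\le L+o(1).
\end{equation}

\emph{Step 2: the polynomial is negligible.}
Fix a value of $\eta$ and a compact interval $I$ on which $w_\eta$ does not
vanish. All expectations in this step are conditional on $\eta$. On $I$ the
density $\gamma_{\eta,n}$ is eventually bounded below and $w_\eta$ is bounded.
Hence \eqref{eq:two-bounds} and the triangle inequality give
$\E\norm P_{L^2(I)}^2=O(B^{-2})$. All norms on polynomials of degree at most
two are equivalent, so by Markov's inequality the event
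\[
    \mathcal G=\bigl\{\norm{P/w_\eta}_{C^1(I)}\le B^{-1/2}\bigr\}
\]
has probability $1-O(1/B)$.

Put $\phi(t)=t+P(t)/w_\eta(t)$, so that $h-P=w_\eta\cdot(Q-\phi)$. On
$\mathcal G$ we have $\abs{\phi'-1}\le B^{-1/2}$, and $\phi(I)$ contains the
interval obtained by shortening $I$ by $B^{-1/2}$ at each end. Let
$N=\#(Q(\R)\cap I)$. A change of variables and \eqref{eq:cells} show that, on
$\mathcal G$,
\[
    \int_I(Q-\phi)^2\ge\int_I\dist\bigl(\phi(t),Q(\R)\bigr)^2\dd t
    \ge(1-o(1))\frac{\abs I^3}{12(N+1)^2}.
\]
By H\"older's inequality,
$\E[\mathbf 1_{\mathcal G}(N+1)^{-2}]\ge\Pr(\mathcal G)^3/(\E N+1)^2$.
Independence of $Q$ and $\eta$ gives $\E N=B\nu_{B,d}(I)$, and
$\limsup\nu_{B,d}(I)\le\nu(I)$ because $I$ is compact. Therefore
\begin{equation}\label{eq:local}
    \liminf B^2\,\E\int_I(h-P)^2\gamma_{\eta,n}
    \ge\min_I(w_\eta^2\gamma_\eta)\,\frac{\abs I^3}{12\,\nu(I)^2}.
\end{equation}
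This holds trivially if $w_\eta$ vanishes somewhere on $I$.

\emph{Step 3: summation.}
Sum \eqref{eq:local} over the closed dyadic intervals of length $2^{-j}$ and
average over $\eta$. If $I_j(t)$ denotes the interval containing $t$, then
\eqref{eq:two-bounds} gives
\[
    L\ge\E_\eta\int_\R\min_{I_j(t)}(w_\eta^2\gamma_\eta)\,
    \frac{\abs{I_j(t)}^2}{12\,\nu(I_j(t))^2}\dd t .
\]
By Lebesgue's differentiation theorem, $\nu(I_j(t))/\abs{I_j(t)}\to f(t)$ for
almost every $t$. Fatou's lemma yields
$L\ge\E_\eta\int w_\eta^2\gamma_\eta\psi_f$, which is (b) or (c).

For (a), take $x=\xi$ as in (b). Then
$\MSE\ge B^2\E\int(Q(t)-t)^2\gamma_{\eta,n}(t)\dd t$. Repeat Steps~2 and~3 with
$w_\eta=1$ and $P=0$. Now $\mathcal G$ holds surely, so no bound on $\IP$ is
needed.
\end{proof}

\section{The variational problem for Rademacher sums}

This section proves the numerical part of Theorem~\ref{thm:main}.

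\begin{proposition}[Value of the variational problem]\label{prop:value}
We have $4.619<\CH<4.665$. The upper bound is witnessed by the regular density
proportional to $\Psi^{-1/2}$, where
\begin{equation}\label{eq:Psi}
    \Psi(t)=1+\frac3{250}\bigl(3t^4-18t^2-1+e^{-9/2}\cosh3t\bigr).
\end{equation}
\end{proposition}

\subsection{Relative moment bounds}

\begin{lemma}[Relative moment bounds]\label{lem:moments}
Let $(X,Y)$ be a Rademacher pair with coefficient vectors $a,c$, and put
$\mu=\E[X^2Y^2]$. Then $\mu\le3$ and, for all real $\lambda$,
\begin{align}
    \E[Y^2X^4]&\le5\mu,\label{eq:fourth}\\
    \E[Y^2e^{\lambda X}]&\le(1+\lambda^2\mu/3)\,e^{\lambda^2/2},\label{eq:exp}\\
    \E[Y^2e^{\lambda X}]&\le e^{\lambda^2/2}\qquad\text{if }\ip{a,c}=0.
    \label{eq:orth}
\end{align}
\end{lemma}

\begin{proof}
\emph{Proof of \eqref{eq:fourth}.}
Let $p_j=a_j^2$. If some $p_j=1$, then $X^2=1$ and the claim is clear, so assume
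otherwise. We have $\E X^4=3-2\sum_jp_j^2$ and, for $j\ne k$,
\[
    \E[\eta_j\eta_kX^2]=2a_ja_k,\qquad
    \E[\eta_j\eta_kX^4]=a_ja_k(12-8p_j-8p_k).
\]
Hence
\[
    \frac{5\mu-\E[Y^2X^4]}2
    =\Bigl(1+\sum_kp_k^2\Bigr)\sum_jc_j^2
     +2\sum_{j<k}(4p_j+4p_k-1)a_ja_kc_jc_k .
\]
Put $\beta(p)=(1+p^2)/(1-p)$. For every $j$ we have
$1+\sum_kp_k^2=\sum_{k\ne j}p_k(p_k+\beta(p_j))$. The right side above is
therefore the sum over $j<k$ of
\[
    (p_k+\beta(p_j))(a_kc_j)^2+(p_j+\beta(p_k))(a_jc_k)^2
    +2(4p_j+4p_k-1)(a_kc_j)(a_jc_k).
\]
Each of these quadratic forms is nonnegative provided that
\begin{equation}\label{eq:det}
    (q+\beta(p))(p+\beta(q))\ge(8m-1)^2,\qquad m=(p+q)/2,
\end{equation}
for $p,q\in[0,1)$. The left side equals
\[
    2m^2+\bigl(p\beta(p)-p^2/2\bigr)+\bigl(q\beta(q)-q^2/2\bigr)+\beta(p)\beta(q).
\]
On $[0,1)$ the function $p\beta(p)-p^2/2$ is convex, since its Taylor
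coefficients are nonnegative, and $\log\beta(p)=\log(1+p^2)-\log(1-p)$ is
convex. For fixed $m$ the expression is thus smallest at $p=q=m$, where it
equals $((1+m)/(1-m))^2$. Finally,
\[
    \frac{1+m}{1-m}\ge1-8m,\qquad
    \frac{1+m}{1-m}-(8m-1)=\frac{2(2m-1)^2}{1-m}\ge0,
\]
which proves \eqref{eq:det}.

\emph{Proof of \eqref{eq:exp}.}
Let $u=\lambda a$ and $t_j=\tanh u_j$. Under the measure tilted by
$e^{\lambda X}$, the signs are independent with means $t_j$. As in~\cite{LMW},
it follows that
\begin{equation}\label{eq:tilt}
    \E[Y^2e^{\lambda X}]=K\prod_j\cosh u_j,
    \qquad K=1+\ip{c,t}^2-\sum_jc_j^2t_j^2 .
\end{equation}
For every vector $v$,
\[
    0\le\E[Y^2\ip{v,\eta}^2]=\norm v_2^2+2\ip{c,v}^2-2\sum_jc_j^2v_j^2
    \le3\norm v_2^2 .
\]
Thus $\mu\le3$, and the quadratic form
$\Theta(v)=\norm v_2^2-\frac13\E[Y^2\ip{v,\eta}^2]$ satisfies
$0\le\Theta(v)\le\norm v_2^2$. In this notation,
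\[
    K=1+\norm t_2^2-\tfrac32\Theta(t),\qquad
    K_0:=1+\lambda^2\mu/3=1+\norm u_2^2-\Theta(u).
\]
Since $\Theta(u)\le\frac32\Theta(t)+3\Theta(u-t)$, we obtain
\[
    K-K_0\le\norm t_2^2-\norm u_2^2+3\norm{u-t}_2^2
    =\sum_j2(u_j-t_j)(u_j-2t_j).
\]
Let $r(v)=\max\{0,2(v-\tanh v)(v-2\tanh v)\}$ for real $v$. As $K_0\ge1$, we
have $K\le K_0\prod_j(1+r(u_j))$. Since $r$ is even, it remains to show that
$1+r(v)\le e^{v^2/2}/\cosh v$ for $v\ge0$.

Because $\tanh1.9>0.95$, concavity gives $r=0$ on $[0,1.9]$, and there the claim
is $\cosh v\le e^{v^2/2}$. For $v=1.9+s$ with $s\ge0$, we have
$1+r(v)\le1+1.9s+2s^2$, whereas
\[
    \frac{e^{v^2/2}}{\cosh v}
    \ge\frac{2e^{-0.095}}{1+e^{-3.8}}\,e^{0.9s+s^2/2}
    \ge1.75\,(1+0.9s+0.9s^2+0.5s^3).
\]
The difference of the two polynomials is $0.75-0.325s-0.425s^2+0.875s^3$. It is
nonnegative because $s$ and $s^2$ are at most $\max\{1,s^3\}$.

\emph{Proof of \eqref{eq:orth}.}
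Put $\alpha=\sum_jc_j^2t_j^2\in[0,1]$ and
$\Sigma=\sum_j(u_j-t_j)^2/(1+t_j^2)$. Orthogonality and Cauchy--Schwarz give
$\ip{c,t}^2=\ip{c,u-t}^2\le(1+\alpha)\Sigma$. Hence
\[
    K\le1-\alpha+(1+\alpha)\Sigma\le\max\{1+\Sigma,2\Sigma\}\le e^\Sigma .
\]
For $v\ge0$,
\[
    \frac{\mathrm d}{\mathrm dv}\,\frac{(v-\tanh v)^2}{1+\tanh^2v}
    \le\frac{2(v-\tanh v)\tanh^2v}{1+\tanh^2v}
    \le v-\tanh v .
\]
Integrating from zero shows that $\Sigma\le\sum_j(u_j^2/2-\log\cosh u_j)$, and
\eqref{eq:tilt} finishes the proof.
\end{proof}

Substitute $\lambda=\sqrt{2\kappa}\,Z$ with $0<\kappa<1/2$ and average over $Z$.
Then \eqref{eq:exp} gives $\E[Y^2e^{\kappa X^2}]\le(1-2\kappa)^{-3/2}$, and
\eqref{eq:orth} gives the bound $(1-2\kappa)^{-1/2}$ in the orthogonal case. In
particular,
\begin{equation}\label{eq:envelope}
    \Lambda(W)\le27,
    \qquad\text{and}\qquad
    \E[Y^2\psi_g(X)]\le\frac{\pi\sqrt3}2\quad\text{if }\ip{a,c}=0 .
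\end{equation}

\subsection{Proof of the numerical bounds}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
\emph{Lower bound.}
Let $f$ be a positive continuous density and put $L=\Lambda(\psi_f)$. Take
$a=c=n^{-1/2}(1,\dots,1)$ and let $n\to\infty$. The central limit theorem and
Fatou's lemma give $\int p_1\psi_f\le L$, where $p_1(t)=t^2\varphi(t)$ is a
probability density. Next, for $\abs t\le\sqrt2$, choose a unit vector
$(a_1,a_2)$ with $a_1+a_2=t$, and take $c=(1,1)/\sqrt2$. Then
$Y^2=2\cdot\mathbf 1_{\{\eta_1=\eta_2\}}$, so
\[
    \tfrac12\bigl(\psi_f(t)+\psi_f(-t)\bigr)\le L .
\]
Set $\tau=0.7$ and $\bar p(t)=p_1(\max\{\abs t,\tau\})$. The function
$\bar p-p_1$ is even, nonnegative, and supported in $[-\tau,\tau]$. The two
constraints therefore give $\int\bar p\,\psi_f\le L\int\bar p$. By
\eqref{eq:holder},
\[
    L\ge\frac{(\int\bar p^{1/3})^3}{12\int\bar p}=\frac{A_1^3}{3A_2},
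\]
where
\begin{align*}
    A_1&=\tau^{5/3}e^{-\tau^2/6}+\tfrac12\,6^{5/6}\,\Gamma(5/6)
        -\int_0^\tau t^{2/3}e^{-t^2/6}\dd t,\\
    A_2&=\tau^3e^{-\tau^2/2}+\sqrt{\pi/2}-\int_0^\tau t^2e^{-t^2/2}\dd t .
\end{align*}
Termwise integration turns the integrals into alternating series. To six
decimals, the three terms of $A_1$ are $0.508584$, $2.512126$, $0.319144$, and
those of $A_2$ are $0.268468$, $1.253314$, $0.098908$. Thus $A_1>2.70155$ and
$A_2<1.42288$, and $\CH\ge A_1^3/(3A_2)>4.619$.

\emph{Upper bound.}
By \eqref{eq:fourth}, and by \eqref{eq:exp} with $\lambda=\pm3$, every
Rademacher pair satisfies
\[
    \E[Y^2\Psi(X)]\le1+\tfrac3{250}\bigl(15\mu-18\mu-1+(1+3\mu)\bigr)=1 .
\]
For real $u,v$ with $\abs v\le1/2$ we have $\cos3v>0$, and expanding the
polynomial part of \eqref{eq:Psi} gives
\begin{equation}\label{eq:strip}
    \operatorname{Re}\Psi(u+\mathrm iv)\ge0.48+0.036\,(u^2-3.75)^2 .
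\end{equation}
In particular, $\Psi>0$ on $\R$. With $A=\int_\R\Psi^{-1/2}$, the density
$f=\Psi^{-1/2}/A$ is regular and $\Lambda(\psi_f)\le A^2/12$.

To bound $A$ we use~\cite[Theorem~5.1]{TW}. Suppose that a function is analytic
in the strip $\abs{\operatorname{Im}t}<a$, tends to zero uniformly at infinity
there, and has $L^1$ norm at most $M$ on each horizontal line. Then the
trapezoidal rule on $\R$ with step $h$ has error at most
$2M/(e^{2\pi a/h}-1)$. By \eqref{eq:strip}, this applies to $\Psi^{-1/2}$ with
$a=1/2$ and $M=15$, since
\[
    2\Bigl(\frac3{\sqrt{0.48}}+\int_3^\infty\frac{\mathrm du}{0.11u^2}\Bigr)<15 .
\]
For $h=1/3$ the error is less than $0.00243$. The values $\Psi(j/3)^{-1/2}$ for
$j=0,\dots,18$, rounded up, are
\[
\begin{array}{ccccccc}
1.0060&1.0182&1.0544&1.1116&1.1774&1.2166&1.1730\\
1.0248&0.8245&0.6325&0.4714&0.3414&0.2384&0.1599\\
0.1035&0.0651&0.0403&0.0247&0.0151.&&
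\end{array}
\]
Those with $j\ge1$ sum to $10.6928$. For $j\ge19$ we have
$\Psi(j/3)\ge0.006\,e^{j-9/2}$, so the remaining values sum to less than
$0.0234$. Consequently
\[
    A<\tfrac13\bigl(1.0060+2\cdot10.7162\bigr)+0.00243<7.4819,
\]
and $\CH\le A^2/12<4.665$.
\end{proof}

\section{Proofs of the main theorems}

In each lower bound on $\liminf\IP$, we may assume that this limit inferior is a
finite number $L$. We pass to a subsequence on which $\IP\to L$ and
$\nu_{B,d}$ converges vaguely, and take $f$ from
Proposition~\ref{prop:reduction}.

\subsection{One Hadamard transform}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For part~1, fix $s\in(0,1)$ and define
$\widetilde\psi(t)=\E\psi_f(\sqrt{1-s^2}\,t+sZ)>0$.
Proposition~\ref{prop:reduction}(c) states that $\Lambda(\widetilde\psi)\le L$.
Every real $t$ is an atom of some normalized Rademacher sum, because some unit
vector has coordinate sum $t$. Taking $Y=\eta_1$ shows that $\widetilde\psi$ is
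finite everywhere. Up to a Gaussian factor it is a two-sided Laplace transform,
so it is also continuous.

Let $\widetilde f=(12\widetilde\psi)^{-1/2}$. Jensen's inequality gives
$\widetilde f(t)\le\E f(\sqrt{1-s^2}\,t+sZ)$, and hence
$\int\widetilde f\le(1-s^2)^{-1/2}$. Normalizing $\widetilde f$ to a probability
density shows that $\CH\le L/(1-s^2)$. Now let $s\to0$.

For part~2, equations \eqref{eq:vB}, \eqref{eq:variance}, and
\eqref{eq:envelope} show that every regular density $f$ gives an unbiased
scheme with $\IP\le\Lambda(\psi_f)+o_B(1)$, uniformly in $d$. We check that
regular densities approach the infimum in \eqref{eq:CH}. Let $f_0$ be a positive
continuous density and let $0<\eps<1/2$. Choose $M$ so that
$\eps^{-2}\psi_g\le\eps W$ outside $[-M,M]$. Choose a smooth, compactly
supported $\chi\ge0$ with $\int\chi=1-\eps$ and $\chi\ge(1-2\eps)f_0$ on
$[-M,M]$. Then $f=\chi+\eps g$ is regular and
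$\psi_f\le(1-2\eps)^{-2}\psi_{f_0}+\eps W$, so
\[
    \Lambda(\psi_f)\le(1-2\eps)^{-2}\Lambda(\psi_{f_0})+27\eps .
\]
Moving along a minimizing sequence of regular densities sufficiently slowly as
$B\to\infty$ proves part~2. Part~3 is Proposition~\ref{prop:value}.
\end{proof}

\subsection{Arbitrary rotations}\label{sec:rotation}

\begin{proof}[Proof of Theorem~\ref{thm:rotation}]
Parts (a) and (b) of Proposition~\ref{prop:reduction}, with $\MSE\le\IP$, give
$\int p_\theta\psi_f\le L$ for all $\theta\in[0,1]$. Hence $L\ge\CO$ by
\eqref{eq:holder}.

For the upper bound, let $f_\theta=p_\theta^{1/3}/\int p_\theta^{1/3}$, which is
regular when $\theta<1$. The derivative of $\int p_\theta^{1/3}$ in $\theta$ is
$\frac13\int(t^2-1)\varphi\,p_\theta^{-2/3}$. It is positive at $\theta=0$ and
tends to $-\infty$ as $\theta\to1$, because $\abs t^{-4/3}$ is not integrable at
zero. It therefore vanishes at a maximizer $\theta\in(0,1)$. For this $\theta$
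and $\psi=\psi_{f_\theta}$, the vanishing derivative and the equality case of
\eqref{eq:holder} give
\begin{equation}\label{eq:balance}
    \E\psi(Z)=\E[Z^2\psi(Z)]=\CO .
\end{equation}
Use the quantizer of Lemma~\ref{lem:scalar} with density $f_\theta$ and affine
dithers. For both choices of $R$, the law of $(z_i,w_i)$ does not depend on $i$.
It suffices to consider sequences of inputs and queries along which
$\ip{x,y}$ converges to some $\rho$.

If $R=HD_2HD_1$, then given $D_1$ the pair $(z_1,w_1)$ is a Rademacher pair with
$a=HD_1x$ and $c=HD_1y$. These vectors satisfy $\ip{a,c}=\ip{x,y}$ and
$\E\sum_j(a_j^4+c_j^4)\le6/d$. By Lyapunov's central limit theorem, $(z_1,w_1)$
converges in law to a standard Gaussian pair with correlation $\rho$. Also
$\E w_1^4\le3$ and $\E[w_1^2W(z_1)]\le27$.

If $R$ is Haar-distributed, then $(z_1,w_1)$ has the law of
$\sqrt d\,(\ip{G,x},\ip{G,y})/\norm G_2$ for a standard Gaussian vector $G$, so
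it has the same limit. Its moments of even order in each variable are at most
the Gaussian ones, since $\E\norm G_2^{2m}\ge d^m$. The same two moment bounds
follow.

In both cases these bounds make $w_1^2\psi(z_1)$ uniformly integrable, because
$\psi/W\to0$ at infinity. By \eqref{eq:vB}, the limit superior of
\eqref{eq:variance} is at most
$(1-\rho^2)\E\psi(Z)+\rho^2\E[Z^2\psi(Z)]$, which equals $\CO$ by
\eqref{eq:balance}.

It remains to locate $\CO$. For any $\theta$, \eqref{eq:holder} and its equality
case show that $\CO$ lies between $\E\psi_{f_\theta}(Z)$ and
$\E[Z^2\psi_{f_\theta}(Z)]$. For $\theta=19/23$ these numbers are
\[
    \frac{\pi\sqrt3}2\,m_{1/3}^2\,m_{-2/3}
    \qquad\text{and}\qquad
    \frac{\pi\sqrt3}2\,m_{1/3}^2\cdot\frac4{19}\,(m_{1/3}-m_{-2/3}),
\]
where
\[
    m_\alpha=\E\Bigl(1+\frac{57}4Z^2\Bigr)^\alpha
    =\sqrt{\frac2{57}}\;\mathrm U\Bigl(\frac12,\alpha+\frac32,\frac2{57}\Bigr)
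\]
and $\mathrm U$ is Tricomi's confluent hypergeometric function. Its series
expansion at zero gives $m_{1/3}=2.1184$ and $m_{-2/3}=0.3686$, each to within
$10^{-4}$. Both numbers therefore lie in $(4.49,4.51)$.
\end{proof}

\subsection{The factor of three}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
For part~3, replace the encoder by rounding each $z_i$ to its nearest codeword.
This gives a coordinatewise scheme and does not increase $\MSE$.
Proposition~\ref{prop:reduction}(a), applied along subsequences, and
\eqref{eq:holder} give $\liminf\MSE\ge\pi\sqrt3/2$.

For part~1, Proposition~\ref{prop:reduction}(a) gives
$\E\psi_f(Z)\le\pi\sqrt3/2$. This is the equality case of \eqref{eq:holder} for
$p=\varphi$, so $f=g$ almost everywhere. Proposition~\ref{prop:reduction}(b) and
\eqref{eq:gaussian} now give $L\ge3\pi\sqrt3/2$. The scheme of~\cite{LMW}
satisfies the hypothesis, by part~3 and the bound
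$\MSE\le\pi\sqrt3/2+o_B(1)$ of~\cite[Corollary~5.1]{LMW}.

For part~2, fix $\eps\in(0,1)$ and $M>0$, and use the quantizer of
Lemma~\ref{lem:scalar} with density $g$. The shared randomness consists of $D$,
a uniformly random set $\mathcal S\subseteq\{1,\dots,d\}$ of size
$m=\lceil\eps d\rceil$, and two affine dither families, all independent. The
dither $U_i$ comes from the first family if $i\notin\mathcal S$ and from the
second if $i\in\mathcal S$. Let $z=\sqrt d\,HDx$ and
$\bar z_i=z_i\mathbf 1_{\{\abs{z_i}\le M\}}$. The encoder computes, in order,
\begin{alignat*}{3}
    q_i&=\Q_{U_i}(z_i),&\qquad e_i&=q_i-z_i&\qquad&(i\notin\mathcal S),\\
    \Delta&=\frac1m\sum_{i\notin\mathcal S}\bar z_ie_i,\\
    q_i&=\Q_{U_i}\bigl((1-\Delta)z_i\bigr),&\qquad
    e_i&=q_i-(1-\Delta)z_i&\qquad&(i\in\mathcal S).
\end{alignat*}
It sends the $d$ indices. The decoder recovers each $q_i$ from its index and
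$U_i$, without knowing $\Delta$. Since $\E[\Delta\mid D,\mathcal S]=0$ and the
second dither family is independent of the first, we have
$\E[q\mid D,\mathcal S]=z$. The reconstruction is thus exactly unbiased.

Put $\rho=\ip{x,y}$ and $\widehat\rho=m^{-1}\sum_{i\in\mathcal S}w_iz_i$. Then
\[
    d\,\ip{y,\widehat x-x}
    =\sum_{i\notin\mathcal S}(w_i-\widehat\rho\,\bar z_i)e_i
     +\sum_{i\in\mathcal S}w_ie_i .
\]
Given $(D,\mathcal S)$, the coefficients are fixed and all the $e_i$ are
orthogonal. For a pair with an index in $\mathcal S$, this follows by
conditioning also on the first dither family. Hence
\begin{equation}\label{eq:feedback}
    dB^2\,\E\ip{y,\widehat x-x}^2
    \le\frac1d\,\E\sum_{i=1}^d(w_i-\widehat\rho\,\bar z_i)^2v_B(z_i)
     +\frac1d\,\E\sum_{i\in\mathcal S}w_i^2v_B\bigl((1-\Delta)z_i\bigr).
\end{equation}
Below, $C$ denotes absolute constants and $C_M$ denotes constants depending only
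on $M$. By Lemma~\ref{lem:scalar}, $\abs\Delta\le C_M/(\eps B)$ surely. For large
$B$ this is at most $1/20$, and then $v_B((1-\Delta)t)\le CW(t)$ because
$\frac25(1.05)^2<\frac49$. By \eqref{eq:envelope}, the second term of
\eqref{eq:feedback} is at most $Cm/d$.

For the first term, write
\[
    w_i-\widehat\rho\,\bar z_i
    =(w_i-\rho z_i)+\rho(z_i-\bar z_i)+(\rho-\widehat\rho)\bar z_i .
\]
The vector $y-\rho x$ is orthogonal to $x$ and has squared norm $1-\rho^2$.
Lemma~\ref{lem:scalar} and \eqref{eq:envelope} therefore give
\begin{align*}
    \E[(w_i-\rho z_i)^2v_B(z_i)]
    &\le\Bigl(\frac{\pi\sqrt3}2+o_B(1)\Bigr)(1-\rho^2),\\
    \E[(z_i-\bar z_i)^2v_B(z_i)]
    &\le Ce^{-2M^2/45}\,\E[z_i^2W(z_i)]\le27Ce^{-2M^2/45}.
\end{align*}
Given $D$, the variable $\widehat\rho$ is the mean of $m$ samples without
replacement from the numbers $w_iz_i$, whose average is $\rho$. Thus
$\E(\widehat\rho-\rho)^2\le\E[w_1^2z_1^2]/m\le3/m$, and
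\[
    \E[(\rho-\widehat\rho)^2\bar z_i^2v_B(z_i)]\le C_M/m .
\]
By Minkowski's inequality, the right side of \eqref{eq:feedback} is at most
\[
    \frac{\pi\sqrt3}2(1-\rho^2)+Ce^{-M^2/45}+C\eps+o(1)
\]
as $B,d\to\infty$, uniformly in $x$ and $y$. Letting $M\to\infty$ and $\eps\to0$
sufficiently slowly with $\min\{B,d\}$ proves part~2.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AKP}
C.~Ang, S.~Kim, and M.~Pilanci.
Optimal scalar quantization for matrix multiplication: Closed-form density and
phase transition. arXiv:2603.19559, 2026.

\bibitem{ALO}
H.~Ann, J.~Lee, and M.~Oh.
Block-sphere vector quantization. arXiv:2605.19972, 2026.

\bibitem{AH}
K.~Atkinson and W.~Han.
\emph{Spherical Harmonics and Approximations on the Unit Sphere: An
Introduction}. Springer, 2012.

\bibitem{BBK}
K.~Balasubramanian, S.~Bhandari, and S.~P. Kasiviswanathan.
Query-dependent reading for quantized inner-product estimation: A minimax
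separation. arXiv:2610.24890, 2026.

\bibitem{BKMPV}
R.~Ben-Basat, W.~Kuszmaul, M.~Mitzenmacher, A.~Portnoy, and S.~Vargaftik.
Quantizing with randomized Hadamard transforms: Efficient heuristic now proven.
arXiv:2605.06014, 2026.

\bibitem{CCL}
E.~A. Carlen, M.~C. Carvalho, and M.~Loss.
Determination of the spectral gap for Kac's master equation and related
stochastic evolution. \emph{Acta Mathematica}, 191:1--54, 2003.

\bibitem{FIKKP}
Y.~Feng, P.~Indyk, M.~Kapralov, D.~Krachun, and B.~Prokhorov.
DASHQuant: Provable quantization with a single randomized Hadamard transform.
arXiv:2605.13810, 2026.

\bibitem{RaBitQ}
J.~Gao and C.~Long.
RaBitQ: Quantizing high-dimensional vectors with a theoretical error bound for
approximate nearest neighbor search. In \emph{SIGMOD}, 2024.

\bibitem{GN}
R.~M. Gray and D.~L. Neuhoff.
Quantization. \emph{IEEE Transactions on Information Theory},
44(6):2325--2383, 1998.

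\bibitem{ScaNN}
R.~Guo, P.~Sun, E.~Lindgren, Q.~Geng, D.~Simcha, F.~Chern, and S.~Kumar.
Accelerating large-scale inference with anisotropic vector quantization.
In \emph{ICML}, 2020.

\bibitem{LMW}
H.~Lin, V.~Mirrokni, and D.~P. Woodruff.
Pairwise-independent dithering for single-stage Hadamard quantization.
arXiv:2608.02564, 2026.

\bibitem{OP}
O.~Ordentlich and Y.~Polyanskiy.
Optimal quantization for matrix multiplication. arXiv:2410.13780, 2024.

\bibitem{PD}
P.~F. Panter and W.~Dite.
Quantization distortion in pulse-count modulation with nonuniform spacing of
levels. \emph{Proceedings of the IRE}, 39(1):44--48, 1951.

\bibitem{TW}
L.~N. Trefethen and J.~A.~C. Weideman.
The exponentially convergent trapezoidal rule.
\emph{SIAM Review}, 56(3):385--458, 2014.

\bibitem{DRIVE}
S.~Vargaftik, R.~Ben-Basat, A.~Portnoy, G.~Mendelson, Y.~Ben-Itzhak, and
M.~Mitzenmacher.
DRIVE: One-bit distributed mean estimation. In \emph{NeurIPS}, 2021.

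\bibitem{EDEN}
S.~Vargaftik, R.~Ben-Basat, A.~Portnoy, G.~Mendelson, Y.~Ben-Itzhak, and
M.~Mitzenmacher.
EDEN: Communication-efficient and robust distributed mean estimation for
federated learning. In \emph{ICML}, 2022.

\bibitem{ZM}
T.~Zilca and G.~Mendelson.
Approximating uniform random rotations by two-stage structured Hadamard
rotations in high dimensions. arXiv:2604.23418, 2026.

\end{thebibliography}

\end{document}
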